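# Nearly Tight Bounds for Translational Polygon Containment by Restriction and Subdivision

Claude

*Autonomous unpublished manuscript*

## Abstract

The translational *containment* problem asks whether $k$ polygons, with at most $m$ vertices each, can be translated without overlap into a container with $n$ vertices. Milenkovic and Daniels solve it by *restricting* and *subdividing* configuration spaces, in time $O((mn)^{2k}\log mn)$ for constant $k$ and $m\le n$. We determine how far this method can be improved on infeasible inputs. For sufficiently large constant $k$ and $36\le m\le n$, the worst-case number of operations needed by the best possible strategy is

$$(m^3n)^{k\pm O(\sqrt k)}.$$

The lower bound needs no complexity assumption and holds for simple polygons. It allows geometric restriction and LP restriction together, with any evaluation rule and any choice of cutting lines. The exponent remains $k-o(k)$ for a stronger method, whose lift-and-project restrictions and subdivisions act on $o(\sqrt k)$ polygons at a time. For a square container the lower bound is $m^{4k-O(\sqrt k)}$, which also limits the method's use for minimal enclosure.

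For the upper bound, we show that every infeasible input with $m\le n$ has a proof consisting of $O(m^{3k-1}n^{k+1+\epsilon})$ half-plane subdivisions and LP restrictions.

## 1 Introduction.

A program that lays out parts on cloth or sheet metal must often establish that a group of parts does *not* fit into a given region. Milenkovic and Daniels [18] give an exact method which can do so. It maintains a *hypothesis*: a set of candidate relative positions for each pair of polygons. *Restriction* discards positions that cannot belong to a solution, *evaluation* looks for a solution, and *subdivision* splits the hypothesis when these fail.

For constant $k$ and $m\le n$, the combinatorial version of their algorithm takes $O((mn)^{2k}\log mn)$ time. The solution set can have $\Omega((mn)^{2k})$ components [17], so this is nearly optimal for listing them. As they point out, finding one solution might be easier. A count of components also says nothing about infeasible inputs, which have none. This leaves room for a much better subdivision rule or combination of restrictions. They suggest in particular that the number of local overlap minima visited may be largely independent of $m$ and $n$ [18, Section 1.5.3].

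### 1.1 New Bounds.

A run on an infeasible input produces a tree of hypotheses, which we call a *refutation*. Its *cost* is the total number of hypotheses, rounds of restriction, and cutting hyperplanes. Evaluation is free. We allow hypotheses to constrain $w$ polygons jointly; the method of [18] has *width* $w=2$.

**Lower bound** (Theorem 5.1): If $w\ge2$, $k\ge144w^2$, $36\le m\le n$ and $n\ge28k$, then there is an infeasible input on which every refutation of width $w$ has cost at least

$$k^{-O(k)}\,(m^3n)^{k-O(w\sqrt k)}.$$

The polygons and the container are simple, and their coordinates are integers with $O(w^2k\log n)$ bits.

**Upper bound** (Theorem 5.2): For constant $k$ and $\epsilon>0$, every infeasible input with $m\le n$ has a refutation of width 2 and cost $O(m^{3k-1}n^{k+1+\epsilon})$.

Thus, up to lower-order terms in the exponent, better subdivision can save a factor of $(n/m)^k$ and no more. When $m$ and $n$ are comparable, the exponent $4k$ of [18] is asymptotically optimal for the method.

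The lower bound concerns the operations defined below, not arbitrary algorithms. The upper bound concerns the existence of a refutation; we do not analyze the time needed to find it.

### 1.2 Notation and Definitions.

#### 1.2.1 Configuration Spaces.

We call the polygons $P_1,\dots,P_k$ *pieces*. Let $P_0$ be the closure of the complement of the container $C$. A *configuration* is a vector $t=(t_1,\dots,t_k)\in\mathbf R^{2k}$ of translations, and $t_0=0$. In [18], a hypothesis is a list of sets $U_{ij}=-U_{ji}$ in the plane. Initially $U_{ij}$ consists of the values $t_j-t_i$ for which $P_i+t_i$ and $P_j+t_j$ have disjoint interiors.

*Geometric restriction* [8] replaces $U_{ij}$ by $U_{ij}\cap(U_{ih}\oplus U_{hj})$, where $\oplus$ is the Minkowski sum. *LP restriction* [18] intersects $U_{ij}$ with the range of $t_j-t_i$ over the linear program

$$t_{j'}-t_{i'}\in \mathrm{CH}(U_{i'j'}),\qquad 0\le i'<j'\le k, \tag{1}$$

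where CH denotes convex hull. Subdivision splits one $U_{ij}$ by a line or distributes its connected components.

#### 1.2.2 Refutations of Width $w$.

For a set $S$ of pieces, $t_S$ denotes their part of a configuration $t$. Such a vector is a *placement* of $S$. It is *valid* if it puts these pieces into $C$ without overlap.

A *hypothesis of width $w$* assigns a set $H_S$ of placements to each $S$ with $1\le|S|\le w$. It is *initial* if every $H_S$ contains all valid placements of $S$.

A placement $x\in H_S$ is *supported* if there is a configuration $t$ with $t_S=x$ and the following property. For every $S'$ with $|S'|\le w$, the vector $t_{S\cup S'}$ is a convex combination of placements $u$ of $S\cup S'$ such that

$$u_S=x,\qquad u_R\in H_R\quad\text{for all }R\subseteq S\cup S'\text{ with }1\le|R|\le w. \tag{2}$$

This is a lift-and-project condition in the spirit of Sherali and Adams [19]. There are two operations.

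**Round of restriction:** Delete any collection of unsupported placements from the sets $H_S$.

**Subdivision:** Choose $S$ and finitely many hyperplanes in $\mathbf R^{2|S|}$, possibly none. A *fragment* is a connected component of the intersection of $H_S$ with a relatively open cell of their arrangement. Create children by replacing $H_S$ with subsets, so that each fragment is contained in at least one of the subsets.

A *refutation* is a finite tree with an initial hypothesis at its root. Each node performs some rounds and then either subdivides or is a leaf. At a leaf, some $H_S$ must be empty. The *cost* is the total number of nodes, rounds and hyperplanes. A solution would survive along some branch, so a refutation proves infeasibility.

**Lemma 1.1** *An application of geometric or LP restriction is a round of width 2. Splitting $U_{ij}$ by a line or by components is a subdivision with at most one hyperplane.*

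**Proof:** Put $H_{\{i\}}=U_{0i}$ and $H_{\{i,j\}}=\{(t_i,t_j):t_j-t_i\in U_{ij}\}$. The claim about subdivision is immediate. Let $x$ be supported, with witness $t$. Taking $S'=R$ shows that $t_R\in\mathrm{CH}(H_R)$ for each $R$. Hence $t$ satisfies Equation 1, and $x$ survives LP restriction. Taking $S'=\{h\}$, or $S'=S$ when $h=0$, gives a placement $u$ as in Equation 2. It shows that $x$ survives geometric restriction through $h$. ■

### 1.3 Related Work.

Avnaim and Boissonnat [3] treat containment of two or three polygons. Daniels and Milenkovic [8, 17, 18] develop restriction and subdivision for general $k$. The closest earlier lower bound is the count of components in [17].

For a single piece, conditional lower bounds are known from the 3SUM hypothesis and its relatives [1, 16]. These reductions encode sets of numbers by comb-shaped polygons, as we do. The 3SUM hypothesis has since been refuted [2], which is one reason to seek bounds that need no such assumption.

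Jeroslow [14] uses a parity obstruction in one equation to force exponentially large branch-and-bound trees. Krishnamoorthy and Pataki [15] treat knapsack problems with general integer variables. Basu et al. [5] treat sparse disjunctions, and Dey, Dubey and Molinaro [9] treat general ones. These results concern integer programs. They do not cover geometric restriction, whose Minkowski sums can compute all possible sums along a chain of pieces without any branching.

Our obstruction is of Jeroslow's type. To hide it from geometric restriction we spread it over a grid, as in Tseitin's formulas [20]. Partial sums are masked by free motions, much as intermediate values are masked in the private circuits of Ishai, Sahai and Wagner [13].

The upper bound uses nets [12], the polygon hierarchy of Dobkin and Kirkpatrick [10, 11], and Chazelle's idea of balancing arrangement vertices in a cutting [6]. Its recursion resembles that of multilevel range searching [7].

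### 1.4 Outline.

Section 2 constructs the hard input. Section 3 gives an invariant which restriction can weaken only slowly. Section 4 shows that subdivision preserves this invariant, and then describes a good subdivision strategy for arbitrary inputs. Section 5 proves the two bounds, extends the lower bound to minimal enclosure, and concludes.

## 2 Construction.

Fix $w\ge2$, $k\ge144w^2$ and $36\le m\le n$ with $n\ge28k$. Also fix an integer $D\ge1$, which will bound the number of rounds and hyperplanes at one node.

The pieces will be connected by sliding *joints*. Section 2.1 arranges the joints so that their offsets sum to zero. Section 2.2 chooses allowed offsets for which this is impossible. Sections 2.3 and 2.4 realize the system with polygons.

### 2.1 Joints.

Let $q=\lceil\sqrt k\rceil$, and index the tiles of a square grid by pairs $(i,j)$. The *trunk* consists of the tiles with $1\le i\le2q$ and $1\le j\le4w+2$. Hang another

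$$F=k-4q(2w+1)$$

tiles below the $q$ odd columns, distributed as evenly as possible. They form $q$ *fingers*. Since $k\ge144w^2$, each finger has between 1 and $q$ tiles, and $q>2w$. The result is a polyomino with $k$ tiles, one for each piece.

Tile $(i,j)$ has three joints. One is on its top side and one is on its bottom side. The third is on its right side if $i+j$ is even, and on its left side otherwise. Each joint connects two pieces or connects a piece to the container. There are at most $3k$ joints.

Give each joint $e$ a linear form $\varphi_e$. On a vertical side, $\varphi_e(x,y)=y$. On the side between $(i,j)$ and $(i,j+1)$, it is $x$ if $i+j$ is even and $-x-y$ otherwise. The piece $P$ of tile $(i,j)$ has sign $s_P=(-1)^{i+j}$. The *offset* of $e$ is

$$d_e(t)=\sum_{P\text{ a piece at }e}s_P\,\varphi_e(t_P).$$

The three forms at a tile sum to zero. Therefore every configuration satisfies

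$$\sum_e d_e(t)=0. \tag{3}$$

We write $d(t)$ for the vector of offsets, and $\mathbf 1_e$ for the unit vector with index $e$.

### 2.2 Digits.

The top joint and the side joint of each finger tile are *comb joints*. The former connects two pieces, and the latter connects a piece to the container. Each comb joint has two *digits*, one *coarse* and one *fine*. There are $N=4F$ digits. The joint of digit $a$ is denoted $e(a)$.

Digit $a$ will range over a set $Z_a$ of integers. Put

$$m'=\lfloor m/12\rfloor-1\ge\max(2,m/24),\qquad n'=\lfloor n/(4k)\rfloor-6\ge n/(32k).$$

The fine digit of a container joint has $n'$ values, and every other digit has $m'$ values. Define

$$h=8wq,\quad Q=2Nn^{2h},\quad G=nQ,\quad \zeta=7nG,\quad X=n^N,\quad \eta=\frac1{X\,(h+1)!\,\zeta^{h+1}}.$$

The $i$th value of a coarse digit is taken from $6Gi+\{1,\dots,Q\}$. The $i$th value of a fine digit is taken from $(i-1)Q+\{1,\dots,Q\}$. Thus fine values lie in $[1,G]$, consecutive coarse values differ by between $5G$ and $7G$, and all values lie in $[1,\zeta]$. The set $\prod_aZ_a$ has $(m'^3n')^F\le X$ elements.

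**Lemma 2.1** *The sets $Z_a$ can be chosen with the following property. Let $Y\subseteq\prod_bZ_b$ take at least $2h$ values in digit $a$, and let $\bar y$ be the mean of $Y$. Then for every set $J$ of at most $h$ digits,*

$$(\bar y+\eta\mathbf 1_a)_J\in\mathrm{CH}\{y_J:y\in Y\}.$$

**Proof:** Only the case $a\in J$ needs proof. Choose all values independently and uniformly from their ranges.

Call a list of $2h$ tuples on $J$ *degenerate* if their values in digit $a$ are distinct and are given by one affine function of their other digits. There are at most $N^hn^{2h^2}$ ways to specify $a$, $J$, and the rank of each entry of the list within its digit set. Fix one with distinct ranks in digit $a$, and condition on all digit sets except $Z_a$. The vector of values of digit $a$ is uniform on a grid of $Q^{2h}$ points. Degeneracy puts it in a fixed subspace of dimension at most $h$. This subspace projects injectively onto some $h$ coordinates, so it contains at most $Q^h$ grid points. Hence a degenerate list exists with probability at most $(Nn^{2h}/Q)^h<1$. Fix a choice with none.

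Now every linear form which is constant on $\{y_J:y\in Y\}$ has coefficient zero on $a$. Consequently the system

$$\sum_{y\in Y}c_y\,y_J=(\mathbf 1_a)_J,\qquad \sum_{y\in Y}c_y=0$$

is solvable. By Cramer's rule it has a solution with $|c_y|\le(h+1)!\,\zeta^{h+1}$. The weights $1/|Y|+\eta c_y$ are nonnegative and give the required convex combination. ■

Let $\sigma$ be the most frequent value of $\sum_ay_a$ on $\prod_aZ_a$, and let $Y_0$ be the set of tuples with this sum. Then

$$|Y_0|\ge (m'^3n')^F/(N\zeta). \tag{4}$$

Let $e^*$ be the top joint of tile $(1,4w+2)$. Define the set $A_e$ of *allowed offsets* to be $Z_a+Z_b$ for a comb joint with digits $a,b$. Put $A_{e^*}=\{-\sigma-\eta\}$, and put $A_e=\{0\}$ for every other joint.

### 2.3 Polygons.

Define

$$\Delta=4kN(\zeta+1),\qquad \rho_0=4\Delta XD,\qquad g=3X^2D(\rho_0+\Delta),$$
$$\ell=100kg,\qquad \lambda=1200k\ell,\qquad \delta=\eta/(4k).$$

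Tile $(i,j)$ is the square $[i\lambda,(i+1)\lambda]\times[j\lambda,(j+1)\lambda]$. The *body* of its piece is the concentric square of side $\lambda-2g$. The container is the polyomino. We now modify these shapes by adding teeth and slots.

Number the joints from 1. The *anchor* of joint number $r$ lies on its side, at distance $\lambda/4+100\ell r\le\lambda/2$ from the left or lower end. The *owner* of a joint between two pieces is the upper or left piece, and the other piece is its *receiver*. At a container joint, the piece is the owner and $P_0$ is the receiver.

For a joint $e$ with owner $P$ and anchor $o$, we use affine coordinates $(u,v)$ on the plane. Here $u=s_P\varphi_e(\,\cdot-o)$, and $v$ is the signed distance from the side, positive away from $P$. Add to the owner the *teeth*

$$\{\,|u+\alpha|\le\tfrac14-\delta,\ \ -g\le v\le\ell\,\},\qquad \alpha\in T_e.$$

Remove from the receiver the *slots*

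$$\{\,\mathrm{dist}(u,O_e)\le\tfrac14,\ \ 0\le v\le2\ell\,\},$$

and take the closure. For a comb joint with coarse digit $a$ and fine digit $b$, let $L=\max Z_a-\min Z_a$ and

$$T_e=Z_a,\qquad O_e=Z_b\cup[4G,L+G]\cup[-L-G,-4G].$$

For any other joint, $T_e=\{0\}$ and $O_e=A_e$.

Every tooth and slot has $|u|\le g$, so it lies within $3\ell$ of its anchor in each Cartesian coordinate. The teeth of a joint are disjoint parallelograms, and so are its slots. Hence the pieces and the container are simple polygons.

A piece has comb slots only on top, so it has at most $4+8m'+4(m'+2)\le m$ vertices. The container has at most $4k+12k+4k(n'+2)\le n$ vertices. Scaling by $1/\delta$ makes all coordinates integers with $O(w^2k\log n+\log D)$ bits.

In configuration $t$, the center line of tooth $\alpha$ is at $u=d_e(t)-\alpha$ relative to the receiver. The tooth fits the width of a slot exactly when this number is within $\delta$ of $O_e$.

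**Lemma 2.2** *If $\xi\in A_e$, then $\xi-\alpha\in O_e$ for all $\alpha\in T_e$. If $\xi-\alpha$ is within $\delta$ of $O_e$ for all $\alpha\in T_e$, then $\xi$ is within $\delta$ of $A_e$.*

**Proof:** Only comb joints need an argument. Let $\xi=\alpha_0+\beta$ with $\alpha_0\in Z_a$ and $\beta\in Z_b$. Then $\xi-\alpha_0\in Z_b$, and $4G\le|\xi-\alpha|\le L+G$ for every other $\alpha\in Z_a$.

For the second claim, suppose that no $\xi-\alpha$ is within $\delta$ of $Z_b$. These numbers span a length $L>L-3G+2\delta$, so they are not all within $\delta$ of the same long interval of $O_e$. Hence two consecutive ones differ by at least $8G-2\delta>7G$, a contradiction. ■

**Lemma 2.3** *Suppose that all coordinates of $t$ lie in $[-g,g]$, and that $d_e(t)\in A_e$ for every joint of every piece in $S$. Then $t_S$ is valid.*

**Proof:** Each body stays in its tile. The teeth of a joint stay near its anchor, so they can overlap only its receiver. Relative to the receiver they reach depth at most $\ell+2g<2\ell$. By Lemma 2.2 they fit its slots. ■

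### 2.4 Infeasibility.

**Lemma 2.4** *The pieces cannot be translated into the container without overlap.*

**Proof:** Suppose that they can. We force each piece into its own tile and then apply Equation 3.

**I. The bodies have disjoint interiors and lie in the polyomino.** Call the translated bodies and the tiles outside the polyomino *blocks*. A block is solid except for its slots. These lie in at most four axis-parallel squares of side $8\ell$, each more than $\lambda/5$ from the corners of the block.

Suppose that two blocks overlap in a rectangle of positive area. If a side of the rectangle exceeds $64\ell$, the eight squares do not cover it. Otherwise the rectangle contains a corner of each block and misses all eight squares. In both cases solid parts overlap, which is impossible.

**II. Each body is nearly centered in a different tile.** Consider the two translated lattices

$$(\lambda-3g)(i,j)+10kg\,(1,1),\qquad (\lambda-3g)(i,j)+(\lambda-10kg)(1,1),\qquad i,j\in\mathbf Z.$$

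Each has exactly one point in each tile of the polyomino, in its interior. For the first lattice this point is within $16kg$ of the lower left corner in each coordinate. For the second it is equally close to the upper right corner.

The side of a body exceeds the lattice spacing, so its interior contains a point of each lattice. By Step I, each lattice therefore defines a bijection from bodies to tiles. If the first assigns $(i,j)$ to a body and the second assigns $(i',j')$, then $i'\le i$ and $j'\le j$. Otherwise the two points would be more than $\lambda$ apart in one coordinate. Summing over all bodies shows that equality always holds. So each body contains both points of one tile, and it is within $\ell/5$ of being centered there in each coordinate.

**III. Each piece is in its own tile.** Every piece owns its bottom joint. The tips of these teeth lie in the interior of the block below the piece, so they lie in slots on the top side of that block. The anchor positions of different joints along their sides differ by at least $100\ell$. Hence the teeth and the slots belong to the same joint. Induction upward along each column proves the claim.

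**IV. The offsets are inconsistent.** Every tooth now enters the block of its receiver to depth at least $\ell-2\ell/5-g>0$. So it fits a slot, and by Lemma 2.2 each $d_e(t)$ is within $\delta$ of $A_e$. Thus $\sum_ed_e(t)$ is within $3k\delta<\eta$ of $\mathbf Z-\eta$. Since $\eta\le1/2$, this contradicts Equation 3. ■

## 3 Restriction.

Each tuple in $Y_0$ misses being a solution by only $\eta$. This section shows that restriction cannot quickly locate the error. Section 3.1 proves that a few pieces reveal nothing about the fingers in other columns. Section 3.2 states the invariant, and Section 3.3 follows it through one round.

### 3.1 Hidden Motions.

Two pieces are *adjacent* if they share a joint. Below, $|\cdot|$ denotes the Euclidean norm on configurations.

**Lemma 3.1** *Let $e,e'$ be joints of pieces in a connected set $K$ of pieces. There is a configuration $v$, zero outside $K$, with $d(v)=\mathbf 1_e-\mathbf 1_{e'}$ and $|v|\le2k$.*

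**Proof:** Take a simple path in $K$ from a piece at $e$ to a piece at $e'$. At a piece $P$, the three numbers $s_P\varphi_f(v_P)$ may be prescribed arbitrarily, provided that they sum to zero. At each piece of the path, assign $+1$ to the incoming joint and $-1$ to the outgoing joint. Here $e$ is the first incoming joint and $e'$ the last outgoing joint, and the values cancel if the two joints coincide. The offsets telescope. Two of the three numbers at $P$ are the coordinates of $v_P$ up to sign, so all coordinates lie in $[-1,1]$. ■

For each digit $a$, fix such a configuration $v_a$ for the joints $e(a)$ and $e^*$. Define

$$\tau(z)=\sum_az_av_a,\qquad W=\{\omega:d(\omega)=0\},\qquad \mathcal Z=\Big\{z\in[0,\zeta+1]^N:\sum_az_a=\sigma+\eta\Big\}.$$

Let $z\in\mathcal Z$ and $\omega\in W$. In the configuration $\tau(z)+\omega$, a comb joint with digits $a,b$ has offset $z_a+z_b$. Every other joint has its allowed offset.

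For a set $S$ of pieces, let $\Gamma(S)$ consist of the digits of the fingers whose columns contain a piece of $S$. It includes the digits of all comb joints of these pieces. If $|S|\le2w$, then $|\Gamma(S)|\le h$, and some digit lies outside $\Gamma(S)$.

**Lemma 3.2** *Let $|S|\le2w$, and let $z,z'\in\mathcal Z$ agree on $\Gamma(S)$. There is an $\omega\in W$ with $|\omega|\le\Delta$ and $\tau(z)_S=(\tau(z')+\omega)_S$.*

**Proof:** Divide the trunk into $2w+1$ pairs of consecutive rows. Each pair is connected and meets every column, and one pair contains no piece of $S$. Let $K$ be the union of this pair with all columns that contain no piece of $S$. Then $K$ is connected and disjoint from $S$.

Fix $b\notin\Gamma(S)$. For each $a\notin\Gamma(S)$, apply Lemma 3.1 in $K$ to $e(a)$ and $e(b)$, obtaining $v'_a$. Put $v=\sum_{a\notin\Gamma(S)}(z_a-z'_a)v'_a$. Then $v_S=0$. Since $z$ and $z'$ have the same sum,

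$$d(v)=\sum_a(z_a-z'_a)\mathbf 1_{e(a)}=d(\tau(z-z')).$$

Take $\omega=\tau(z-z')-v$. Its norm is at most $4kN(\zeta+1)=\Delta$. ■

### 3.2 The Invariant.

Fix a *center* $\mu\in W$ with

$$|\mu|\le2X^2D(\rho_0+\Delta). \tag{5}$$

Section 4.1 will specify it. For $1\le|S|\le w$, $y\in Y_0$ and $\rho\ge0$, define

$$B(S,y,\rho)=\{(\tau(z)+\omega)_S:\ z\in\mathcal Z,\ z=y\text{ on }\Gamma(S),\ \omega\in W,\ |\omega-\mu|\le\rho\}.$$

This set is convex. It is nonempty, since we may take $z=y+\eta\mathbf 1_b$ with $b\notin\Gamma(S)$.

For $Y\subseteq Y_0$, a hypothesis *carries* $(Y,\rho)$ if $B(S,y,\rho)\subseteq H_S$ for all $S$ and all $y\in Y$.

**Lemma 3.3** *Every initial hypothesis carries $(Y_0,\rho_0)$.*

**Proof:** A configuration in the definition of $B(S,y,\rho_0)$ has norm at most $\Delta+|\mu|+\rho_0\le g$. All joints of the pieces in $S$ have allowed offsets. Apply Lemma 2.3. ■

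Call $Y\subseteq Y_0$ *rich* if, for every $y\in Y$ and every $S$ with $1\le|S|\le w$, more than $(2h)^N$ members of $Y$ agree with $y$ on $\Gamma(S)$. The empty set is rich. Put

$$\Lambda=k^w\,n^h\,(2h)^N.$$

**Lemma 3.4** *Any $Y\subseteq Y_0$ can be made rich by deleting at most $\Lambda$ tuples.*

**Proof:** A choice of $S$ and of values on $\Gamma(S)$ defines a class of tuples. There are at most $k^wn^h$ classes. While some class has between 1 and $(2h)^N$ remaining members, delete them. Each class is treated at most once. ■

### 3.3 One Round.

**Lemma 3.5** *Let $Y$ be rich and $\rho\ge0$. If a hypothesis carries $(Y,\rho+4\Delta)$, then after any round it carries $(Y,\rho)$.*

**Proof:** Let $y\in Y$ and $x\in B(S,y,\rho)$. We must show that $x$ is supported.

Let $Y'$ consist of the members of $Y$ that agree with $y$ on $\Gamma(S)$. Since $|Y'|>(2h)^N$, some digit $a$ takes more than $2h$ values in $Y'$. Necessarily $a\notin\Gamma(S)$. Let $z^*$ be the mean of $Y'$ plus $\eta\mathbf 1_a$. Then $z^*\in\mathcal Z$, and $z^*=y$ on $\Gamma(S)$. Lemma 3.2 gives a configuration

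$$t=\tau(z^*)+\omega^*,\qquad \omega^*\in W,\quad |\omega^*-\mu|\le\rho+\Delta,\quad t_S=x.$$

We claim that $t$ is a witness for $x$.

Let $|S'|\le w$ and $J=\Gamma(S\cup S')$. By Lemma 2.1, $z^*$ agrees on $J$ with a convex combination $\sum_ic_iy^i$ of members of $Y'$. Choose $b\notin J$, and put

$$z^i=y^i+\eta\mathbf 1_b,\qquad \bar z=\sum_ic_iz^i.$$

These vectors lie in $\mathcal Z$. Since $\bar z=z^*$ on $J$, Lemma 3.2 gives $\bar\omega\in W$ with $|\bar\omega-\mu|\le\rho+2\Delta$ such that $\tau(\bar z)+\bar\omega$ agrees with $t$ on $S\cup S'$.

Each $z^i$ agrees with $\bar z$ on $\Gamma(S)$. So there are $\omega^i\in W$ with $|\omega^i|\le\Delta$ and $(\tau(z^i)+\omega^i)_S=\tau(\bar z)_S$. Their average $\omega'=\sum_ic_i\omega^i$ satisfies $\omega'_S=0$. Define

$$t^i=\tau(z^i)+\bar\omega+\omega^i-\omega'.$$

Then $t^i_S=x$, and $\sum_ic_it^i$ agrees with $t$ on $S\cup S'$. Finally, let $R\subseteq S\cup S'$ with $1\le|R|\le w$. Since $z^i=y^i$ on $\Gamma(R)$, we have

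$$t^i_R\in B(R,y^i,\rho+4\Delta)\subseteq H_R.$$

Thus the placements $t^i_{S\cup S'}$ satisfy Equation 2. ■

## 4 Subdivision.

Section 4.1 chooses the center so that no subdivision of the hard input splits a set $B(S,y,\rho)$. Section 4.2 turns to arbitrary inputs and develops the subdivision used for the upper bound.

### 4.1 Subdivision of the Hard Input.

We use Bang's theorem [4]: a Euclidean ball cannot be covered by finitely many slabs whose total width is less than its diameter.

**Lemma 4.1** *Consider a refutation with at most $X$ nodes and at most $D$ hyperplanes per node. There is a center satisfying Equation 5 such that, whenever a set $H_S$ is subdivided and $y\in Y_0$, the set $B(S,y,\rho_0)$ lies in one cell of the arrangement used.*

**Proof:** Consider a hyperplane used to subdivide $H_S$, given as the zero set of an affine function $\psi$, and a tuple $y\in Y_0$. Fix $z\in\mathcal Z$ equal to $y$ on $\Gamma(S)$. By Lemma 3.2,

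$$B(S,y,\rho_0)\subseteq\{(\tau(z)+\omega)_S:\ \omega\in W,\ |\omega-\mu|\le\rho_0+\Delta\}.$$

The function $\omega\mapsto\psi((\tau(z)+\omega)_S)$ is affine on $W$. If it is constant, then $\psi$ is constant on $B(S,y,\rho_0)$. Otherwise $\psi$ has constant sign there unless $\mu$ lies in a certain slab of $W$ of width $2(\rho_0+\Delta)$.

There are at most $X^2D$ such slabs. Their total width is less than the diameter of the ball in Equation 5, so some center avoids them all. ■

### 4.2 Subdivision of an Arbitrary Input.

In this section $k$ is constant, and the input is any infeasible one with $m\le n$. For a pair $p=(i,j)$ with $0\le i<j\le k$, write $\pi_p(t)=t_j-t_i$. We call $p$ a *container pair* if $i=0$ and a *piece pair* otherwise.

#### 4.2.1 Obstacles and Cuts.

For each $j$, choose a closed triangle $\Omega_{0j}$ containing the initial $U_{0j}$. Put $K_0=\prod_j\Omega_{0j}$. For each piece pair $p$, choose a triangle $\Omega_p\supseteq\pi_p(K_0)$.

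Triangulate the pieces, and triangulate the part of $P_0$ inside a box which contains $C$ and every $P_j\oplus\Omega_{0j}$. A triangle of $P_i$ overlaps a triangle of $P_j$ exactly when $\pi_p(t)$ lies in an open convex polygon with at most six sides. The preimages of these polygons cover $K_0$. By compactness, they still cover $K_0$ when each polygon is replaced by a slightly smaller closed homothetic copy inside it.

Call these copies *obstacles*, and call the lines through their sides *obstacle lines*. A piece pair has $O(m^2)$ obstacle lines, and a container pair has $O(mn)$.

A *cut* divides an open convex polytope into two along the preimage of a line under some $\pi_p$. If a prescribed cut misses the polytope, we skip it. A polytope $K$ is *dead* if some $\pi_p(K)$ lies in an obstacle of $p$.

**Lemma 4.2** *If successive cuts divide the interior of $K_0$ into $M$ dead polytopes, then there is a refutation of cost $O(M)$ using only half-plane subdivision and LP restriction.*

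**Proof:** Perform each cut by intersecting $U_p$ with the two closed half-planes. At the node of a polytope $K$, every solution of Equation 1 lies in the closure of $K$. If $K$ is dead, this closure projects into an obstacle of some pair $p$. That obstacle is disjoint from $U_p$, so one LP restriction empties $U_p$. ■

A line *crosses* a triangle if it meets its interior. We use the following case of the theorem of Haussler and Welzl [12]. For $r\ge2$, any set of $s$ lines has a subset of $O(r\log r)$ lines, called a *$(1/r)$-net*, such that a triangle crossed by no line of the net is crossed by at most $s/r$ lines of the set.

#### 4.2.2 Linearizing the Piece Pairs.

For a piece pair $p$, let $\mathcal L_p$ consist of all its obstacle lines. For a container pair, let $\mathcal L_p$ be a $(1/m^2)$-net of its obstacle lines. In both cases add the lines through the sides of $\Omega_p$. Each $\mathcal L_p$ has at most $\beta=O(m^2\log m)$ lines.

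Triangulate each face of the arrangement of $\mathcal L_p$ inside $\Omega_p$ by repeatedly cutting off every second vertex, as in [10, 11]. There are $O(\log\beta)$ stages, and the diagonals of one stage are sides of a convex polygon. Hence, within one face, any line meets $O(\log\beta)$ diagonals transversally, and any vertex is an end of $O(\log\beta)$ diagonals.

Cut along all the lines, and then along the diagonals within their faces. The resulting *cells* are the nonempty sets $\bigcap_p\pi_p^{-1}(\triangle_p)$, where $\triangle_p$ is an open triangle of the triangulation for $p$.

**Lemma 4.3** *There are $m^{4k}\log^{O(1)}m$ cells, up to a constant factor.*

**Proof:** For the purpose of counting, translate each triangulation and its lines by a small generic vector. No cell disappears. Genericity means the following. Choose, from each of some of the planes, one intersection point of lines, one line, or the line through one diagonal. If the preimages have a common point, then their equations are linearly independent.

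An *element* is a line of some $\mathcal L_p$ or a diagonal without its ends. A *basis* is a set of $2k$ elements whose preimages have independent equations and a common point. A diagonal is disjoint from all other elements of its plane.

Take a vertex $t$ of a cell. If $\pi_p(t)$ lies in the relative interior of a side of $\triangle_p$, record the element containing that side. If it is a corner of $\triangle_p$, record the two lines which bound the face of $\triangle_p$ at that corner. By genericity the recorded elements form a basis. The basis determines $t$, and it leaves $O(\log\beta)$ choices for each $\triangle_p$. It therefore suffices to count bases.

Let $V_j$ be the number of bases with $j$ diagonals. Then $V_0=O(\beta^{2k})$; put $V_{-1}=0$. From a basis with $j\ge1$ diagonals, remove one diagonal, say in plane $p$. The preimages of the other elements intersect in an open interval $\gamma$ of a line, and $\pi_p$ is injective on $\gamma$.

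Suppose that $\pi_p(\gamma)$ meets $x$ lines of $\mathcal L_p$ transversally. It then meets at most $x+1$ open faces, so $O((x+1)\log\beta)$ diagonals of this plane complete the basis. Each of the $x$ lines completes a basis with $j-1$ diagonals. The cases with $x\ge1$ therefore contribute $O(V_{j-1}\log\beta)$ in total.

If $x=0$, then $\pi_p(\gamma)$ stays in $\Omega_p$, so $\gamma$ has an endpoint. At that endpoint one of the remaining diagonals reaches its end. By genericity only one does. Replace this diagonal by the two lines which bound its face at that end. The result is a basis with $j-2$ diagonals, from which the replaced diagonal can be recovered in $O(\log\beta)$ ways. Altogether

$$V_j=O(V_{j-1}\log\beta+V_{j-2}\log^2\beta),$$

and so $V_j=O(\beta^{2k}\log^j\beta)$ for $j\le2k$. ■

#### 4.2.3 Eliminating the Container Lines.

Within a cell, the pieces interact through a constant number of linear inequalities. Refining each container pair separately by a factor $r$ would create about $r^{2k}$ subproblems. The next lemma uses the inequalities to reduce this number to about $r^{k+1}$.

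**Lemma 4.4** *Let $I\subseteq\{1,\dots,k\}$. For $i\in I$, let $\triangle_i$ be an open triangle crossed by at most $s$ obstacle lines of $(0,i)$. Let $K$ be the part of $\prod_{i\in I}\triangle_i$ which satisfies a given set of at most $\kappa$ inequalities of the form $\nu\cdot(t_j-t_i)>c$, with $i,j\in I$ and $\nu\ne0$.*

*Suppose that every point of $K$ has some $t_i$ in an obstacle of $(0,i)$. Then, for constant $\kappa$ and $\epsilon>0$, the polytope $K$ can be cut into $O(1+s^{k+1+\epsilon})$ dead polytopes.*

**Proof:** Let $f(\kappa,s)$ be the worst-case number of polytopes needed, and put $f(-1,s)=0$. Assume that $K$ is nonempty. If $s=0$, some $\triangle_i$ meets an obstacle and hence lies in it. Thus $f(\kappa,0)\le1$.

The inequalities define a graph on $I$, and $K$ is the product of one polytope for each component. Some factor satisfies the assumption of the lemma, since otherwise we could combine points which avoid all obstacles. It suffices to cut that factor, so assume that the graph is connected.

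Choose a rooted spanning tree. For a node $j$ with parent $i$, designate one inequality between them and write it as

$$\nu_j\cdot t_j>\nu_j\cdot t_i+c_j. \tag{6}$$

At the root choose any $\nu_j\neq0$. Let $r$ be a large constant.

**I. From the leaves to the root.** We construct a set $R_j$ of lines and a set $\Theta_j$ of numbers for each $j$. The set $R_j$ contains:

- the lines through the sides of $\triangle_j$;
- a $(1/r)$-net of the obstacle lines crossing $\triangle_j$;
- the lines $\nu_{j'}\cdot t_j+c_{j'}=\theta$, for each child $j'$ and each $\theta\in\Theta_{j'}$.

Sort the intersecting pairs of lines in $R_j$ by the value of $\nu_j\cdot t_j$ at their intersection. Put every $|R_j|$th value into $\Theta_j$. Then $|\Theta_j|\le|R_j|$, and by induction $|R_j|=O(r\log r)$.

The lines $\nu_j\cdot t_j=\theta$, for $\theta\in\Theta_j$, divide the plane into open strips, including the two outer half-planes. At most $|R_j|$ pairs of lines meet in each strip. So cutting along $R_j$ and triangulating divides the part of $\triangle_j$ in one strip into $O(r\log r)$ *small triangles*.

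A small triangle is crossed by at most $s/r$ obstacle lines. Moreover, for each child $j'$, the values of $\nu_{j'}\cdot t_j+c_{j'}$ on it lie in one component of $\mathbf R\setminus\Theta_{j'}$.

**II. From the root to the leaves.** Cut the triangle of the root into all of its $O((r\log r)^2)$ small triangles. Process the other nodes with parents before children.

When we reach $j$, its parent is confined to a small triangle. The right side of Equation 6 therefore lies in one component $(\theta,\theta')$ of $\mathbf R\setminus\Theta_j$. Cut $\triangle_j$ along the boundary of the corresponding strip.

- Where $\nu_j\cdot t_j<\theta$, Equation 6 fails, so this part is empty.
- Where $\nu_j\cdot t_j>\theta'$, Equation 6 holds automatically. Divide this part of $\triangle_j$ into at most two triangles. Each gives a subproblem with at most $\kappa-1$ inequalities.
- Divide the part inside the strip into its $O(r\log r)$ small triangles, and continue with the next node.

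After the last node, all triangles are small. Every subproblem is a subset of $K$ and inherits its assumption. Hence, for a constant $c_0$ depending only on $k$,

$$f(\kappa,s)\le c_0(r\log r)^{k+1}\big(f(\kappa,\lfloor s/r\rfloor)+f(\kappa-1,s)\big).$$

Choose $r$ so that $c_0(r\log r)^{k+1}\le r^{k+1+\epsilon}/2$. Induction on $\kappa$ and $s$ gives the stated bound. ■

## 5 Cost, Minimal Enclosure, and Conclusion.

Sections 5.1 and 5.2 assemble the lower and upper bounds. Section 5.3 treats square containers, and Section 5.4 discusses what remains open.

### 5.1 Lower Bound.

**Theorem 5.1** *There is an absolute constant $c$ with the following property. Let $w\ge2$, $k\ge144w^2$, $36\le m\le n$ and $n\ge28k$, and put*

$$\Phi=k^{-ck}\,(m^3n)^{k-cw\sqrt k}.$$

*For each integer $D\ge1$ there is an infeasible input, consisting of $k$ simple polygons with at most $m$ vertices and a simple container with at most $n$ vertices, such that:*

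1. *The coordinates are integers with $O(w^2k\log n+\log D)$ bits.*
2. *Every refutation of width $w$ with at most $D$ rounds and $D$ hyperplanes per node has at least $\Phi$ nodes.*

*For $D=n^{4k}$, every refutation of width $w$ has cost at least $\Phi$, with no limit on its rounds or hyperplanes.*

**Proof:** Take the input of Section 2. It is infeasible by Lemma 2.4, and Section 2.3 gives its size.

Consider a refutation as in part 2. We show that it has at least $|Y_0|/\Lambda$ nodes. Since $|Y_0|\le X$, we may assume that it has at most $X$ nodes. Choose the center by Lemma 4.1.

We pass pairs $(Y,\rho)$ down the tree so that each hypothesis carries its pair. By Lemma 3.3, we can start with $(Y_0,\rho_0)$. On entering a node, discard at most $\Lambda$ tuples to make $Y$ rich (Lemma 3.4). After each round, decrease $\rho$ by $4\Delta$ (Lemma 3.5). There are at most $XD$ rounds in the tree, so $\rho$ remains nonnegative.

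Suppose that the node subdivides $H_S$. For $y\in Y$, the set $B(S,y,\rho)$ is convex, is contained in $H_S$, and lies in one cell of the arrangement. It therefore lies in one fragment. Send $y$ to one child containing that fragment. This partitions $Y$ among the children and preserves the invariant.

At a leaf some $H_S$ is empty. The sets $B(S,y,\rho)$ are nonempty, so no tuple remains. Thus every tuple of $Y_0$ is discarded at some node, and the number of nodes is at least

$$\frac{|Y_0|}{\Lambda}\ \ge\ \frac{(m'^3n')^F}{N\zeta\,k^w\,n^h\,(2h)^N},$$

by Equation 4. Here $m'^3n'=\Omega(m^3n/k)$, $F=k-O(w\sqrt k)$, and $h=O(w\sqrt k)$. Also $N\zeta k^wn^h=n^{O(h)}$ and $(2h)^N=k^{O(k)}$. This proves part 2.

Finally, let $D=n^{4k}$. A refutation with more than $D$ rounds or hyperplanes at one node already has cost greater than $n^{4k}\ge\Phi$. ■

The LP containment algorithm of [18] computes a local overlap minimum before each binary subdivision. Suppose that its number of rounds per hypothesis is bounded by any function of $k$, $m$ and $n$, and take this bound as $D$. Then, for large constant $k$, it computes at least $n^{k-O(\sqrt k)}$ local minima, counted with repetition, even when $m=36$. The suggested independence from $m$ and $n$ therefore fails in the worst case for this count.

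### 5.2 Upper Bound.

**Theorem 5.2** *For constant $k$ and $\epsilon>0$, every infeasible input with $m\le n$ has a refutation of cost $O(m^{3k-1}n^{k+1+\epsilon})$ which uses only half-plane subdivision and LP restriction.*

**Proof:** Cut $K_0$ into the cells of Section 4.2.2, and consider one cell. If the triangle of some piece pair meets an obstacle, it lies in that obstacle, and the cell is dead.

Otherwise every point of the cell projects into an obstacle of a container pair. Lemma 4.4 then applies with $\kappa=3\binom k2$ and $s=O(mn/m^2)=O(n/m)$. By Lemma 4.3 the total number of dead polytopes is

$$O\big(m^{4k}\log^{O(1)}m\cdot(n/m)^{k+1+\epsilon}\big)=O(m^{3k-1}n^{k+1+\epsilon}).$$

Apply Lemma 4.2. ■

### 5.3 Minimal Enclosure.

To find a minimal enclosing square, the method of [18] must refute squares that are too small. The simplicity of the container does not help.

**Corollary 5.3** *Let $w\ge2$, $k\ge144w^2+2$ and $m\ge28k$. There are $k$ simple polygons, with at most $m$ vertices each, and a square into which they do not fit, such that every refutation of width $w$ has cost at least*

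$$k^{-O(k)}\,m^{4k-O(w\sqrt k)}.$$

*The same bound holds for every infeasible container which contains this square.*

**Proof:** Apply Theorem 5.1 to $k-2$ pieces, with both vertex bounds equal to $m-3$ and with $D=m^{4k}$. Enclose its container $C$ in a larger axis-parallel square. Divide the region between them by two segments. One joins the upper left corners of the trunk and the square, and the other joins their lower right corners.

This produces two more simple polygons, each with at most $m$ vertices. Each has the whole square as its bounding box, so neither can move inside it. The other pieces must therefore fit into $C$, and the input is infeasible.

Give the two new pieces translation zero in every configuration of Sections 3 and 4.1, and assign them to no column. The proof of Theorem 5.1 then applies unchanged. An initial hypothesis for a larger container is also initial for the square, which proves the last claim. ■

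For constant $k$, Theorem 5.2 with $n=m$ gives the upper bound $O(m^{4k+\epsilon})$ for a square container. The exponent is thus tight up to $O(\sqrt k)$ at width 2.

### 5.4 Conclusion.

For large constant $k$ and $36\le m\le n$, proving infeasibility by restriction and subdivision costs $(m^3n)^{k\pm O(\sqrt k)}$ in the worst case. Neither better evaluation nor the combination of geometric and LP restriction changes the leading term of the exponent. Increasing the width to $o(\sqrt k)$ does not change it either.

The hard inputs fail by a very small margin, so the lower bound concerns exact containment. It also leaves open what can be gained from cutting planes that involve all the pieces at once. Two further questions are whether the loss of $O(\sqrt k)$ in the exponent can be reduced to a constant, and what happens once the width exceeds $\sqrt k$.
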